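# Counting the Outputs of a Transformer Without Packing Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyer, Michelessa, Chaux and Tan (2026) bound the number of sequences accessible to a transformer of embedding dimension $d$, embedding radius $r$ and precision $\varepsilon$. Their two theorems, for fixed and for arbitrary prompt length, rest on packing estimates for normed balls and for Wasserstein space. We give short, self-contained proofs of both, for every $\ell_p$ norm and with smaller constants. With $L=2r/\varepsilon$, we show that (i) prompts of length $m$ access at most $\lceil L\rceil^{dm}$ sequences, and (ii) when the output is constant on Wasserstein balls of radius $\varepsilon$, prompts of all lengths together access at most $\lceil 2L^q\rceil^{\lceil L\rceil^d-1}$ sequences. The first proof counts the values of one rounded coordinate. The second gives each accessible sequence its own scaled copy of a simplex.

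## 1 Introduction

A transformer of finite precision cannot be prompted to produce every long sequence. Meyer et al. (2026) made this quantitative and used it to explain failures on copying and cramming tasks. With $L=2r/\varepsilon$, their Theorems 4.6 and 4.10 bound the number of accessible sequences by

$$
(1+L)^{dm}\qquad\text{and}\qquad (e+eL^q)^{(1+L)^d}, \tag{1}
$$

for prompts of length $m$ and of arbitrary length, respectively. Their thresholds and decay rates follow on dividing by the total number of sequences.

This paper proves both bounds directly.

- For fixed prompt length, each rounded coordinate takes at most $\lceil L\rceil$ relevant values. This gives the first bound with no packing or volume estimate (Theorem 4.2).
- For arbitrary prompt length, replacing a small fraction of a suitable prompt by arbitrary vectors leaves its output unchanged. The possible replacements form a scaled copy of a simplex, and the copies for different outputs cannot overlap. This gives the second bound with no entropy estimate for Wasserstein space (Theorem 4.5).

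Section 2 states the assumptions, Section 3 proves the one lemma we need, and Section 4 proves the theorems. These proofs use no outside result and do not depend on the appendices.

**Remark 1.1 (The Wasserstein Assumption).** Meyer et al. describe Wasserstein precision in two ways: by a partition into balls of radius $\varepsilon$, and by rounding to the nearest point of a net. We use the first. Appendix A treats nets that are only $\varepsilon$-separated. It recovers (1) for the $\ell_\infty$ norm, and for every $\ell_p$ norm when $r$ is a multiple of $\varepsilon$. In the remaining cases our bound for such nets can exceed (1), but it is smaller than the one their cited lemmas yield.

### 1.1 Related Works

**Packing Bounds for Transformers.** The model, the notion of accessibility and the two theorems are due to Meyer et al. (2026). They build on a packing argument for prompt tuning (Meyer et al., 2025) and on the mean-field description of attention (Sander et al., 2022).

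**Counting Prompts.** Kuratov et al. (2025, Eq. (1)) estimate the capacity of a soft prompt by counting its bits, and Yu et al. (2026) count hard prompts for a similar purpose. Our first proof uses the same idea. We add only the observation that the margin in the definition of accessibility makes this count strong enough to give (1).

**Metric Entropy of Wasserstein Space.** The existing proof of the second bound invokes Nguyen (2013, Lemma 4(b)). Bolley, Guillin and Villani (2007, Theorem A.1) prove a similar estimate. These arguments move the atoms to a net, discretize the weights, bound the two errors and count the resulting measures. The covering bound must then be converted into a packing bound. We keep only the step of moving the atoms. One transport plan and the scaling of volume replace the rest.

**Scaled Copies of a Convex Set.** Shrinking a convex set towards several points and comparing volumes is a classical device of Danzer and Grünbaum (1962). In a probability simplex, these copies are the contamination neighbourhoods of Huber (1964).

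### 1.2 Notations

We write $\|\cdot\|$ for an $\ell_p$ norm, $1\le p\le\infty$. On matrices it may be taken entrywise or as the largest column norm. We set

$$
L=\frac{2r}{\varepsilon},\qquad B=\{\mathbf x\in\mathbb R^d:\|\mathbf x\|<r\},\qquad B'=\{\mathbf x\in\mathbb R^d:\|\mathbf x\|\le r-\tfrac\varepsilon2\}.
$$

An *$\varepsilon$-cube* is the set of all vectors with a given value of $\lfloor\mathbf x/\varepsilon\rfloor$. For $q\ge1$, the quantity $W_q(\mu,\nu)^q$ is the infimum of $\mathbb E\|\mathbf x-\mathbf y\|^q$ over all couplings with $\mathbf x\sim\mu$ and $\mathbf y\sim\nu$. The vocabulary is $\mathcal V$, with $|\mathcal V|\ge2$.

## 2 The Transformer Model

### 2.1 Standard Transformers

We regard a transformer $\tau$ as a map from finite sequences of vectors in $\mathbb R^d$ to distributions on $\mathcal V$. A *prompt* of length $m$ is a matrix $\mathbf X\in\mathbb R^{d\times m}$ with columns in $B$. Greedy decoding selects the most likely token, with a fixed rule for ties, appends its embedding, and repeats.

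Fix an output length $n$, and let $g(\mathbf X)\in\mathcal V^n$ be the first $n$ tokens generated from $\mathbf X$. Our bounds on the number of outputs do not depend on $n$.

**Assumption 2.1 (Precision $\varepsilon$).** For every input $\mathbf X$, we have $\tau(\mathbf X)=\tau(\varepsilon\lfloor\mathbf X/\varepsilon\rfloor)$.

Two inputs with the same rounding select the same token, and they still have the same rounding once it is appended. Hence $g(\mathbf X)$ depends only on $\lfloor\mathbf X/\varepsilon\rfloor$.

### 2.2 Mean-Field Transformers

The empirical measure of a prompt is $\mathrm M(\mathbf X)=\frac1m\sum_{i=1}^m\delta_{\mathbf X_{:,i}}$. The set $\mathcal G$ of all empirical measures consists of the finitely supported probability measures on $B$ with rational weights.

**Assumption 2.2 (Wasserstein Precision).** For some $q\ge1$, the set $\mathcal G$ is partitioned into $W_q$-balls of radius $\varepsilon$, and $g(\mathbf X)$ depends only on the ball containing $\mathrm M(\mathbf X)$.

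As in the proof of Meyer et al., indistinguishable prompts are understood to produce the same output sequence. Appendix B explains why this must be part of the assumption.

We may now write $g(\mu)$ for $\mu\in\mathcal G$. Beyond this, we use only the following consequence: for every value $\mathbf t$ of $g$, there is $\mu_{\mathbf t}\in\mathcal G$ such that

$$
g(\eta)=\mathbf t\quad\text{for all }\eta\in\mathcal G\text{ with }W_q(\mu_{\mathbf t},\eta)<\varepsilon. \tag{2}
$$

If $\tau$ also has precision $\varepsilon$, then $g(\mu)$ depends only on the masses that $\mu$ gives to the $\varepsilon$-cubes. Indeed, two measures with equal cube masses come from prompts of a common length, whose columns can be ordered so that the roundings agree.

## 3 Representing the Embedding Space by an Alphabet

**Lemma 3.1.** *The set $B'$ meets at most $\lceil L\rceil^d$ of the $\varepsilon$-cubes.*

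*Proof.* If $\mathbf x\in B'$, then $|x_i/\varepsilon|\le\frac{L-1}2$ for each $i$. So $\lfloor x_i/\varepsilon\rfloor$ lies in $\big(-\frac{L+1}2,\frac{L-1}2\big]$. This half-open interval has length $L$ and contains at most $\lceil L\rceil$ integers. ∎

Choose one point of $B'$ in each of these cubes. We call the resulting set $S$ the *alphabet*.

## 4 Counting the Accessible Sequences

We use the definition of Meyer et al. (2026, Definition 4.1).

**Definition 4.1 (Accessible Sequence).** A sequence $\mathbf t\in\mathcal V^n$ is *accessible with prompt length $m$* if some open ball of radius $\varepsilon/2$ in $\mathbb R^{d\times m}$ consists of prompts that generate $\mathbf t$. It is *accessible* if this holds for some $m$.

### 4.1 Finite Prompt Length

**Theorem 4.2.** *For a transformer of precision $\varepsilon$ and embedding radius $r$, the number of sequences accessible with prompt length $m$ is at most*

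$$
\lceil L\rceil^{dm}\le\Big(1+\frac{2r}\varepsilon\Big)^{dm}.
$$

*Proof.* Let $\mathbf t$ be such a sequence, and let $\mathbf X$ be the centre of its ball. Any column of $\mathbf X$ stays in $B$ when moved outwards by less than $\varepsilon/2$, so it lies in $B'$. By Lemma 3.1, there are at most $\lceil L\rceil^{dm}$ possibilities for $\lfloor\mathbf X/\varepsilon\rfloor$, and this matrix determines $\mathbf t$. ∎

**Corollary 4.3.** *The proportion of $\mathcal V^n$ accessible with prompt length $m$ is at most $\lceil L\rceil^{dm}|\mathcal V|^{-n}$. In particular, some sequence is inaccessible with prompt length $m$ once*

$$
n>\frac{d\ln\lceil L\rceil}{\ln|\mathcal V|}\,m.
$$

*Proof.* Divide the bound of Theorem 4.2 by $|\mathcal V|^n$. ∎

**Remark 4.4 (Other Notions of Precision).** The first bound in (1) also holds without Assumption 2.1, for any norm on $\mathbb R^{d\times m}$, if prompts are confined to the ball of radius $r$ for that norm. The balls in Definition 4.1 are disjoint for distinct sequences, and each fills a fraction $L^{-dm}$ of the large ball. So there are at most $L^{dm}$ of them.

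### 4.2 Arbitrary Prompt Length via Scaled Simplices

**Theorem 4.5.** *Under Assumption 2.2, the number of sequences accessible to a transformer of precision $\varepsilon$ and embedding radius $r$ is at most*

$$
\lceil 2L^q\rceil^{\lceil L\rceil^d-1}\le\Big(e+\frac{e(2r)^q}{\varepsilon^q}\Big)^{(1+2r/\varepsilon)^d}.
$$

*Proof.* If $L\le1$, any two measures in $\mathcal G$ are at distance less than $\varepsilon$, so $g$ is constant by (2). Suppose $L>1$. Put $N=\lceil2L^q\rceil$, and let $\Delta$ be the simplex of probability measures on $S$.

Let $\mathbf t$ be accessible. The map $\mathbf x\mapsto(1-1/L)\mathbf x$ sends $B$ into $B'$ and moves each point by at most $\varepsilon/2$. Let $\mu'$ be the image of $\mu_{\mathbf t}$ under this map, and let $h\in\Delta$ have the same cube masses as $\mu'$. Define

$$
\Delta_{\mathbf t}=\Big(1-\frac1N\Big)h+\frac1N\Delta\ \subset\ \Delta .
$$

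We claim that every rational point of $\Delta_{\mathbf t}$ generates $\mathbf t$. Such a point has the same cube masses as $\eta=(1-\frac1N)\mu'+\frac1N\nu$ for some rational $\nu\in\Delta$. Transport a fraction $1-\frac1N$ of each atom of $\mu_{\mathbf t}$ by the map above, and send the rest to $\nu$ in any way. This gives

$$
W_q(\mu_{\mathbf t},\eta)^q\le\Big(1-\frac1N\Big)\Big(\frac\varepsilon2\Big)^q+\frac{(2r)^q}N<\frac{\varepsilon^q}2+\frac{\varepsilon^q}2,
$$

and the claim follows from (2).

Rational points are dense in $\Delta$, so the simplices $\Delta_{\mathbf t}$ have disjoint relative interiors. Each fills a fraction $N^{-(|S|-1)}$ of the volume of $\Delta$. Hence there are at most $N^{|S|-1}$ of them, and $|S|\le\lceil L\rceil^d$ by Lemma 3.1. ∎

**Corollary 4.6.** *Under the same hypotheses, the accessible proportion of $\mathcal V^n$ is at most $\lceil 2L^q\rceil^{\lceil L\rceil^d-1}|\mathcal V|^{-n}$. In particular, some sequence is inaccessible once*

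$$
n>\big(\lceil L\rceil^d-1\big)\frac{\ln\lceil2L^q\rceil}{\ln|\mathcal V|}.
$$

*Proof.* Divide the bound of Theorem 4.5 by $|\mathcal V|^n$. ∎

**Remark 4.7 (Wasserstein Precision Alone).** Assumption 2.1 served only to replace $\mu'$ by $h$. To avoid it, take a finite set $S\subset B$ such that every point of $B$ is within $\varepsilon/2$ of $S$. Let $\mu'=h$ be the image of $\mu_{\mathbf t}$ under a nearest-point map to $S$. The same proof gives $N^{|S|-1}$.

- For the $\ell_\infty$ norm, take the centres of $\lceil L\rceil^d$ equal subcubes of $B$. Theorem 4.5 then holds unchanged without Assumption 2.1.
- For any norm, take a maximal $\varepsilon/2$-separated subset of $B$. The balls of radius $\varepsilon/4$ around its points are disjoint and lie in a ball of radius $r+\varepsilon/4$, so $|S|\le(1+4r/\varepsilon)^d$. This is the exponent in Corollary 4.11 of Meyer et al. and in the packing estimate that their Theorem 4.10 cites.

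## 5 Conclusion

Both accessibility bounds come from one alphabet of at most $\lceil 2r/\varepsilon\rceil^d$ letters. At fixed prompt length, an accessible sequence is determined by a word in this alphabet. At arbitrary prompt length, it occupies a fixed fraction of the simplex of letter frequencies.

## 6 Future Work

We do not know whether Proposition A.2 below holds with the same constant for $p<\infty$. It would also be useful to find conditions on the layers of a transformer under which nearby prompts have the same continuation.

## Appendix A. Wasserstein Precision via a Net

In the second formulation of Meyer et al., $g(\mu)$ is the output of the nearest member of a finite set of reference measures in $\mathcal G$. Some separation is needed, since a covering may contain arbitrarily many references. If the references are $2\varepsilon$-separated, then (2) holds and Section 4.2 applies. Their proof counts references by the $\varepsilon$-packing number, so here we assume only that **distinct references are more than $\varepsilon$ apart**.

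### A.1 Scaled Simplices for a Net

**Proposition A.1.** *In this setting, and for every $\ell_p$ norm, a transformer of precision $\varepsilon$ has at most $\lceil2L^q\rceil^{K-1}$ outputs, where $K=(2\lceil r/\varepsilon\rceil)^d$. When $r$ is an integer multiple of $\varepsilon$, this is the bound of Theorem 4.5.*

*Proof.* Let $N=\lceil2L^q\rceil$. For a reference $\mu$ and any $\nu\in\mathcal G$, put $\eta=(1-\frac1N)\mu+\frac1N\nu$. Couple $\mathbf x\sim\mu$ and $\mathbf y\sim\eta$ so that they differ with probability at most $1/N$. Then $W_q(\eta,\mu)^q\le\varepsilon^q/2$.

Let $\tilde\mu$ be another reference. Given $\mathbf y$, draw $\mathbf z\sim\tilde\mu$ according to an optimal coupling of $\eta$ and $\tilde\mu$. Since $\|\mathbf x-\mathbf z\|^q\le\|\mathbf y-\mathbf z\|^q+(2r)^q\mathbf 1_{\mathbf x\ne\mathbf y}$, we have

$$
\varepsilon^q<W_q(\mu,\tilde\mu)^q\le W_q(\eta,\tilde\mu)^q+\varepsilon^q/2.
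$$

So $\mu$ is the unique nearest reference to $\eta$, and $g(\eta)=g(\mu)$.

Now let $S$ contain one point of $B$ from each $\varepsilon$-cube meeting $B$, so that $|S|\le K$. The simplex argument of Theorem 4.5 applies with $\mu'=\mu$. ∎

### A.2 The Packing Number for the $\ell_\infty$ Norm

For the $\ell_\infty$ norm we can bound the number of references itself, for all $r$ and without Assumption 2.1. The proof borrows three devices: reduction to a line along a Hamiltonian path (see Boedihardjo et al., 2022), the quantile coupling (Vallender, 1974), and rounding to the better of two grids (Conway and Sloane, 1982).

**Proposition A.2.** *For the $\ell_\infty$ norm, if $P$ measures in $\mathcal G$ are pairwise more than $\varepsilon$ apart in $W_q$, then $P\le(e+eL^q)^{(1+L)^d}$.*

*Proof.* Rescale so that $\varepsilon=1$ and $B$ is a cube of side $L$. We may assume $P\ge2$, which forces $L>1$. For an integer $k>L$, set

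$$
\delta=L/k,\qquad D=k^d,\qquad a=L^q/(k-L).
$$

**Step 1: Reduction to a Line.** Partition $B$ into $D$ subcubes of side $\delta$. Number them so that consecutive ones share a face. This is possible by induction on $d$, traversing successive slabs in opposite orders. Let $F_\mu(i)$ be the mass that $\mu$ gives to the first $i$ subcubes.

Given $\mu$ and $\nu$, lay out the atoms of each along $[0,1]$ in order of subcube number. Use one uniform variable to select $\mathbf x\sim\mu$ and $\mathbf y\sim\nu$. The absolute difference $\gamma$ of their subcube numbers counts the indices $i$ for which exactly one of the two numbers is at most $i$. Thus

$$
\mathbb E\gamma=\sum_{i<D}|F_\mu(i)-F_\nu(i)|.
$$

Moreover, $\|\mathbf x-\mathbf y\|\le Lu$, where $u=\min\{1,(1+\gamma)/k\}$. Since $1/k\le\delta$ and $u\le1$, comparing chord slopes of the convex function $v\mapsto v^q$ on $[1/k,u]$ and $[\delta,1]$ gives

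$$
u^q\le k^{-q}+\frac\gamma k\cdot\frac{1-\delta^q}{1-\delta}.
$$

Multiplying by $L^q$ yields $\|\mathbf x-\mathbf y\|^q\le\delta^q+(1-\delta^q)a\gamma$. Therefore

$$
\sum_{i<D}|F_\mu(i)-F_\nu(i)|\le\frac1a\quad\Longrightarrow\quad W_q(\mu,\nu)\le1. \tag{3}
$$

**Step 2: Counting.** Let $s=D-1$ and $H=\lceil sa/2\rceil$. The distances from a point of $[0,H]$ to the grids $\{0,1,\dots,H\}$ and $\{\frac12,\frac32,\dots,H-\frac12\}$ sum to $\frac12$. So, for each $\mu$, rounding $HF_\mu(1),\dots,HF_\mu(s)$ to one of these grids has total error at most $s/4$. Rounding ties downwards keeps the sequence nondecreasing.

Two measures with the same rounded sequence satisfy the hypothesis of (3), because $s/(2H)\le1/a$. Our $P$ measures therefore have distinct rounded sequences. Using $H+s\le D(1+a/2)$, we obtain

$$
P\le2\binom{H+s}s\le\frac{2D^s}{s!}\Big(1+\frac a2\Big)^s\le\Big(e+\frac{ea}2\Big)^{D}. \tag{4}
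$$

The last step holds because $D^s/s!=D^D/D!$ occurs twice in the series for $e^D$.

**Step 3: Choice of $k$.** If $L$ is an integer, take $k=L+1$. In general, let $\theta=\lfloor L\rfloor+1-L\in(0,1]$. Choose $k=\lfloor L\rfloor+1$ with probability $\theta$, and $k=\lfloor L\rfloor+2$ otherwise. Then

$$
\mathbb Ek=1+L,\qquad\mathbb Ea=L^q\Big(1+\frac{1-\theta}{1+\theta}\Big)\le2L^q.
$$

By (4), both choices satisfy $\ln\ln P\le d\ln k+\ln\ln(e+ea/2)$. Averaging and using concavity gives

$$
\ln\ln P\le d\ln(1+L)+\ln\ln(e+eL^q).\qquad∎
$$

**Remark A.3 (The Remaining Cases).** Let $p<\infty$ and $L>1$. If $r$ is not a multiple of $\varepsilon$, Proposition A.1 has exponent below $(2+L)^d$, which may exceed $(1+L)^d$. If Assumption 2.1 is dropped, (2) still holds with radius $\varepsilon/2$, and Remark 4.7 gives $\lceil2(2L)^q\rceil^{(1+4L)^d}$. We do not obtain (1) in general in these cases. Both bounds are smaller than $(e+e(4L)^q)^{(1+4L)^d}$, which is what the lemmas cited by Meyer et al. give at separation $\varepsilon$.

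## Appendix B. Next-Token Precision and Continuations

A Wasserstein condition on the next-token map does not by itself control continuations. Take $d=1$, $r=4$, $q=2$ and $\varepsilon=5$, with references $\delta_3$ and $\delta_{-3}$. They are at distance $6$, and

$$
W_2(\mu,\delta_{\pm3})^2=\int x^2\,d\mu\mp6\int x\,d\mu+9.
$$

So they form an $\varepsilon$-separated $\varepsilon$-net, and the nearest reference is determined by the sign of the mean. Break ties towards $\delta_{-3}$.

Embed two tokens at $3$ and $-3$. Let the next token be $-3$ when the nearest reference is $\delta_3$, and $3$ otherwise. A prompt of $m$ copies of $3$ then generates exactly $m$ copies of $-3$ before its first $3$. The prompts with $m=1,\dots,n$ have the same empirical measure, yet they generate $n$ different sequences of length $n$. Any argument that assigns one output sequence to each Wasserstein cell therefore needs the assumption for $g$, as stated in Section 2.2.
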